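# Worst-Case Tail Probabilities of Mutual Information in Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-value of the $G^2$-statistic (mutual information) is normally read from a $\chi^2$-distribution. We ask by what factor this $p$-value can be too small when nothing is assumed about the marginal counts. We determine the factor, up to constants, for two-way tables with any pattern of structural zeros. At threshold $t$ it is a power of $t$ times a power of $\ln t$, and the exponents record how the table can be broken into pieces by emptying cells. Among complete tables the factor is unbounded for exactly two shapes: it has order $t$ for $2\times2$ tables and order $t^{1/2}$ for $2\times3$ tables. For every other complete table, with $d$ degrees of freedom, $G^2$ is stochastically dominated by $\chi^2_d+Cd$ for an absolute constant $C$.

## I. Reliability of small $p$-values

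A *pattern* $E$ is a finite set of cells in a two-way array, and the other cells are structural zeros. Examples are complete $k\times\ell$ tables, square tables without their diagonal, and block diagonal tables, which describe conditional independence. We regard the cells as the edges of a bipartite graph whose vertices are the rows and columns that contain a cell. For $H\subseteq E$ let $r(H)$ be the size of a spanning forest of $H$, and put $d(H)=|H|-r(H)$. The number of degrees of freedom is $d=d(E)$, and we assume $d\ge1$.

Fix the row and column sums, some of which may be zero. Under the hypothesis of (quasi-)independence, a table $x\in\mathbb N_0^E$ with these margins has probability proportional to $1/\prod_c x_c!$. Put $F(x)=\sum_c x_c\ln x_c$. The fitted table $\mu$ minimizes $F$ among the non-negative real tables with the given margins, and
$$G^2=2T,\qquad T(x)=F(x)-F(\mu).$$
For a complete table with margins $R_i,S_j$ and total $N$ we have $\mu_{ij}=R_iS_j/N$, and $T$ is $N$ times the empirical mutual information. See [1] for background.

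Harremoës [2] compared the quantiles of $G^2$ with those of $\chi^2_d$. For a symmetric $2\times2$ table, and in simulations for a symmetric $2\times3$ table, he obtained staircases in which every step is intersected by the diagonal. For a $3\times3$ table he found $G^2$ systematically too large. He conjectured an intersection property for the signed root of $G^2$ in all $2\times2$ tables, in analogy with the theorem of Zubkov and Serov [3] on binomial distributions.

An intersection property does not say how high the steps are, so it does not by itself bound the error of a reported $p$-value. We therefore study the *inflation factor*
$$\Lambda(t)=\sup_{\text{margins}}\frac{\Pr(G^2\ge t)}{\Pr(\chi^2_d\ge t)},$$
where the supremum includes all sample sizes. For instance, the table with rows $(50,0)$ and $(0,50)$ has exact $p$-value $2/\binom{100}{50}$, about 370 times the $\chi^2$-value. We shall see that $\Lambda$ is bounded for $3\times3$ tables. The two shapes that showed the intersection property are the only complete shapes for which it is unbounded.

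The closest earlier results concern a simple multinomial hypothesis. Large deviation estimates go back to Hoeffding [4] and Kallenberg [5], and bounds that are uniform in the cell probabilities are given in [6]–[8]. Agrawal's bound [7], which is also uniform in the sample size, has order $t^{d}\mathrm e^{-t/2}$, whereas the $\chi^2$-tail has order $t^{d/2-1}\mathrm e^{-t/2}$. For independence, Berrett and Samworth [9] showed that the $G^2$-test does not attain its nominal level uniformly. Chardon, Pathak and Zhivotovskiy [10] found the worst-case quantiles of the likelihood ratio in logistic regression up to a constant factor. To determine $\Lambda$ we need worst-case quantiles up to an additive constant.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $E$. Section II estimates point probabilities, and Section III contains the main theorem. Section IV evaluates it for standard patterns, and Section V gives an inequality that is uniform in the shape of a complete table. The longer proofs are in the appendix.

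## II. Point probabilities

The derivative of $x\ln x$ at zero is $-\infty$, so $\mu_c=0$ only if all tables with the given margins vanish at $c$. On the remaining cells, minimality gives $\sum_c(x_c-\mu_c)\ln\mu_c=0$. Hence the null distribution is that of independent Poisson variables with means $\mu_c$, conditioned on the margins, and
$$T(x)=\sum_c h(x_c,\mu_c),\qquad h(x,\mu)=x\ln\frac x\mu-x+\mu .$$
We shall use the elementary inequalities
$$(\sqrt x-\sqrt\mu)^2\le h(x,\mu)\le (x-\mu)^2/\mu. \tag{1}$$

Theorem 1 of [2] bounds the point probabilities of complete tables without empty cells. We need a version with neither restriction.

**Theorem 1.** *Let $M(\mu)$ be the maximum of $\prod_{c\in B}(\mu_c+1)$ over the spanning forests $B$ of $E$. Then*
$$w(x):=\mathrm e^{T(x)}\Pr(X=x)\asymp\left(\frac{M(\mu)}{\prod_c(x_c+1)}\right)^{1/2}.$$

## III. The exponents of a pattern

A *move* is a real vector on $E$ whose row and column sums are zero. A cycle of the graph, with alternating entries $\pm1$, is a move. The *closure* $\bar H$ of $H\subseteq E$ consists of $H$ and all cells $c$ for which some move is positive at $c$ and non-negative outside $H$. We call $H$ *full* if $\bar H=E$. Equivalently, a table with support $H$ has all its fitted values positive.

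Closure is monotone, and a cell that closes a cycle with $H$ lies in $\bar H$. By adding moves we obtain a single move that is non-negative outside $H$ and positive on all of $\bar H\setminus H$. Adding large multiples of it to other moves shows that $\bar H$ is its own closure.

A step $H'\supsetneq H$ is *free* if some move supported in $H'$ is positive on all of $H'\setminus H$. The two sets then have the same closure.

**Definition 2.** Put
$$\kappa(H)=r(\bar H)-r(H)+\max\{d(H)-2,0\},\qquad \kappa=\max_{H\subseteq E}\kappa(H).$$
A set with $\kappa(H)=\kappa$ is *extremal*. Let $\nu$ be the largest number of free steps in a chain $J_0\supsetneq\dots\supsetneq J_p$ of extremal sets that all contain a cycle. If there is no such chain, put $\nu=0$.

**Theorem 3.** *For every pattern and all $t\ge2$,*
$$\sup_{\text{margins}}\Pr(G^2\ge t)\asymp t^{\kappa/2}(\ln t)^{\nu}\mathrm e^{-t/2}.$$
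*Hence $\Lambda(t)\asymp t^{(\kappa-d+2)/2}(\ln t)^\nu$.*

In particular, as $\alpha\to0$, the smallest critical value that gives level $\alpha$ for all margins is
$$2\ln\tfrac1\alpha+\kappa\ln\ln\tfrac1\alpha+2\nu\ln\ln\ln\tfrac1\alpha+O(1).$$

To interpret the exponents, think of tables whose entries have order $t$ on $H$ and vanish elsewhere. Such a table has $r(\bar H)-r(H)$ more components than its fitted table, and each extra component contributes a factor $t^{1/2}$. So does each degree of freedom within $H$, except for two that are spent on keeping $G^2$ near $t$. A free step can take place at any of about $\ln t$ orders of magnitude.

The next lemma simplifies the calculation of $\kappa$ and $\nu$, and it is also used in the proof of Theorem 3.

**Lemma 4.**

1. *If $J$ is an extremal forest, then every move that is non-negative outside $J$ is non-positive on $J$.*
2. *An extremal set $H$ has $d(H)=0$ or $d(H)\ge3$.*
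3. *The numbers $\kappa$ and $\nu$ do not change if only full sets are used in Definition 2.*

*Proof.* 1) If the move were positive at $c\in J$, then $J\setminus\{c\}$ would have closure $\bar J$. This would give $\kappa(J\setminus\{c\})=\kappa+1$.

2) Suppose $d(H)\in\{1,2\}$. A spanning forest $J$ of $H$ has the same rank and closure as $H$, so it is extremal. The cycle formed by $J$ and a cell $c\in H\setminus J$ has length at least four. With entry $+1$ at $c$, it is also positive somewhere on $J$, contrary to 1).

3) If $c\notin\bar J$, then $c$ closes no cycle with $\bar J$. Adding $c$ to $J$ therefore preserves $d(J)$, increases $r(J)$ by one, and increases $r(\bar J)$ by at least one. Thus an extremal set stays extremal.

Given a chain of extremal sets, let $J_s$ be its first member that is not full. Choose $c\in J_{s-1}\setminus\bar J_s$, where $J_{-1}=E$, and add $c$ to $J_s,\dots,J_p$. The step into $J_s$, if there is one, was not free, and we delete it if it becomes an equality. All free steps remain free. After finitely many repetitions all the sets are full. ∎

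For a full set $H$, let $f=|E\setminus H|$ be the number of emptied cells and let $q=r(E)-r(H)$ be the number of additional components. Then $d(H)=d-f+q$, so
$$\kappa(H)=\max\{q,\ d-2+2q-f\}. \tag{2}$$

**Corollary 5.** *The inflation factor is bounded if and only if every full set $H\ne E$ satisfies*
$$q\le d-2\qquad\text{and}\qquad f>2q. \tag{3}$$

*Proof.* Since $\kappa\ge\kappa(E)\ge d-2$, boundedness means that $\kappa=d-2$ and $\nu=0$.

Assume (3). Applied to a spanning forest of $E$ it gives $d\ge2$, and then $\kappa=d-2$ by (2). A full extremal set with a cycle has $d(H)\ge3$, hence $f=2q$, hence $H=E$. Thus $\nu=0$.

Conversely, $\kappa=d-2$ gives $q\le d-2$ and $f\ge2q$. If $f=2q$ for a full set $H\neq E$, then $H$ is extremal and $d(H)=d-q\ge2$. The step $E\supsetneq H$ is free, so $\nu\ge1$. ∎

## IV. Standard patterns

We write $k\times\ell\times m$ for $m$ complete $k\times\ell$ tables on disjoint rows and columns, with $2\le k\le\ell$. Here $G^2$ is $2N$ times the conditional mutual information given the stratum.

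**Theorem 6.** *For $t\ge2$ the inflation factor has the following order.*

| Pattern | Order of $\Lambda(t)$ |
|---|---|
| $2\times2\times m$, $m\ge1$ | $t$ |
| $2\times3$ | $t^{1/2}$ |
| $2\times3\times m$, $m\ge2$ | $1$ |
| $k\times\ell\times m$, $(k-1)(\ell-1)\ge3$, $m\ge1$ | $1$ |
| $3\times3$ without diagonal | $t^{3/2}$ |
| $k\times k$ without diagonal, $k\ge4$ | $1$ |

*Proof.* A full set meets every row and column, so each of its components contains a row and a column.

Suppose that $E$ is connected, that $d\ge2$, and that every cut with a row and a column on each side has at least four cells. If $q\ge1$, each of the $q+1$ components has at least four boundary cells. Hence $f\ge2q+2$, and $d(H)\ge0$ gives $q\le d-2$. So (3) holds, the case $q=0$ being trivial.

In a complete table such a cut has $k_1\ell_2+k_2\ell_1\ge k+\ell-2$ cells, where $k_i$ and $\ell_i$ count the rows and columns on the two sides. This is at least four when $(k-1)(\ell-1)\ge3$. Since $f$, $q$ and $d$ add over strata, the fourth line follows.

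In a square table without diagonal, let the smaller side of the cut have $s$ vertices, where $2\le s\le k$. It contains at most $s^2/4$ cells, so the cut has at least $s(k-1)-s^2/2$ cells. This is concave in $s$, and for $k\ge4$ it is at least four at both endpoints. The last line follows.

In a $2\times\ell$ stratum the largest value of $q$ is $1$, and it requires $f=\ell$. For $2\times3\times m$, condition (3) therefore reduces to $m\le2m-2$. For $2\times2\times m$, formula (2) gives $\kappa=m=d$ and the full extremal sets are forests, so $\nu=0$.

For the $2\times3$ table, $\kappa=1$. The $3\times3$ table without diagonal is a hexagon, and a perfect matching gives $\kappa=2$. In both cases $\nu=0$ by Lemma 4, because $d\le2$. ∎

Every positive integer power of the logarithm occurs as well.

**Example 7.** Place $m$ complete $4\times4$ blocks along the diagonal. Link consecutive blocks by two cells, one above and one below the block diagonal. Then $d=10m-1$, and every full set has $q\le4m-1\le d-2$.

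Each block is 4-edge-connected. So if $f_b\ge1$ of its cells are emptied and it splits into $q_b+1$ parts, then $f_b>2q_b$. If $q'$ links are emptied completely, then $q\le q'+\sum_b q_b$. Hence $f\ge2q$, with equality exactly when the emptied cells form whole links. Removing one link is a free step. Thus $\kappa=d-2$, $\nu=m-1$, and $\Lambda(t)\asymp(\ln t)^{m-1}$.

## V. An inequality for complete tables

**Theorem 8.** *There is an absolute constant $C$ such that, for every complete table with $d\ge3$, all margins and all real $t$,*
$$\Pr(G^2\ge t+Cd)\le\Pr(\chi^2_d\ge t). \tag{4}$$
*For $d=1$ and $d=2$ no such constant exists.*

*Proof.* For fixed $d$ and $t\ge0$ we have $\Pr(\chi^2_d\ge t)\asymp(1+t)^{d/2-1}\mathrm e^{-t/2}$. So (4) would make $\Lambda$ bounded, which Theorem 6 excludes for $d\le2$. For the shapes $2\times4$, $2\times5$, $2\times6$ and $3\times3$, Theorem 6 gives
$$\Pr(G^2\ge t+a)\lesssim(1+a)^{d/2-1}\mathrm e^{-a/2}\Pr(\chi^2_d\ge t),\qquad a,t\ge0.$$
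We can therefore choose $C$ so that (4) holds for these four shapes.

Now use the classical partition of a table [11], in the way that [7] uses the chain rule for multinomials. Let $x$ have shape $k\times(\ell_1+\ell_2-1)$. Let $x'$ consist of its first $\ell_1$ columns, and let $x''$ be the $k\times\ell_2$ table obtained by merging these columns. Then $G^2(x)=G^2(x')+G^2(x'')$. The probability
$$\frac{\prod_i R_i!\prod_j S_j!}{N!\prod_{i,j} x_{ij}!}$$
is the product of the corresponding expressions for $x'$ and $x''$. Thus $x''$ has its null distribution, and so does $x'$ conditionally on $x''$.

Degrees of freedom add, so (4) for the two smaller shapes implies (4) for the larger shape, with the same $C$. Every integer $\ell-1\ge3$ is a sum of terms from $\{3,4,5\}$, which gives all shapes $2\times\ell$ with $\ell\ge4$. The same argument for rows gives $k\times\ell$ for all $k\ge2$ and $\ell\ge4$. Up to transposition, only $3\times3$ is left, and it was among the four initial shapes. ∎

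The order of the shift is optimal. If $\ell$ is even, a $2\times\ell$ table with column sums $1$ and equal row sums has $G^2=2\ell\ln2$ with probability one.

## VI. Discussion

The upper bounds hold for all margins, so they also hold under Poisson, multinomial and product-multinomial sampling. The lower bounds concern the conditional test. Pearson's statistic admits no bound with exponential decay: in a complete table with $R_1=S_1=1$ it is at least $(N-1)^2/N$ with probability $1/N$. This supports the preference for mutual information expressed in [2].

Many degrees of freedom do not by themselves make small $p$-values reliable. For conditional independence of two binary variables the inflation has order $t$ for any number of strata, whereas two $2\times3$ strata already make it bounded.

The pair $(\kappa,\nu)$ resembles the learning coefficient and its multiplicity in singular learning theory [12], although our proof does not use that theory. We have not computed the constants, so the theorems do not yet provide numerical critical values. The best $C$ in (4) is unknown. The example above with $\ell=4$ shows that it is at least $\frac83\ln2$.

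## References

[1] Y. M. M. Bishop, S. E. Fienberg and P. W. Holland, *Discrete Multivariate Analysis*. MIT Press, 1975.

[2] P. Harremoës, "Mutual information of contingency tables and related inequalities," arXiv:1402.0092, 2014.

[3] A. M. Zubkov and A. A. Serov, "A complete proof of universal inequalities for the distribution function of the binomial law," *Theory Probab. Appl.*, vol. 57, 2013.

[4] W. Hoeffding, "On probabilities of large deviations," *Proc. Fifth Berkeley Symp.*, vol. 1, 1967.

[5] W. C. M. Kallenberg, "On moderate and large deviations in multinomial distributions," *Ann. Statist.*, vol. 13, 1985.

[6] J. Mardia, J. Jiao, E. Tánczos, R. D. Nowak and T. Weissman, "Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types," *Inf. Inference*, vol. 9, 2020.

[7] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

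[8] F. R. Guo and T. S. Richardson, "Chernoff-type concentration of empirical probabilities in relative entropy," *IEEE Trans. Inform. Theory*, vol. 67, 2021.

[9] T. B. Berrett and R. J. Samworth, "USP: an independence test that improves on Pearson's chi-squared and the G-test," arXiv:2101.10880, 2021.

[10] H. Chardon, R. Pathak and N. Zhivotovskiy, "Beyond modern asymptotics for log-likelihood ratios in logistic regression," arXiv:2608.02507, 2026.

[11] H. O. Lancaster, "The derivation and partition of $\chi^2$ in certain discrete distributions," *Biometrika*, vol. 36, 1949.

[12] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[13] L. H. Cox, "A constructive procedure for unbiased controlled rounding," *J. Amer. Statist. Assoc.*, vol. 82, 1987.

# Appendix

We use some standard facts about graphs. Given a spanning forest $B$, the cells outside it are called *chords*. The margins and the entries on the chords determine a table. Each chord $c$ forms a cycle $z^c$ with $B$, normalized by $z^c_c=1$.

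If $B$ has maximal total weight for some weights on the cells, then it contains a spanning forest of every upper level set of the weights. In particular, no cell of $z^c$ is lighter than $c$. Finally, every move is a positive combination of cycles whose non-zero entries have the same signs as the corresponding entries of the move.

## Proof of Theorem 1

Let $Y_c$ be independent Poisson variables with means $\mu_c$. Stirling's formula gives
$$\Pr(Y=x)\asymp\mathrm e^{-T(x)}\prod_c(x_c+1)^{-1/2}.$$
Let $Z$ be the probability that $Y$ has the given margins. We must show that $Z\asymp M(\mu)^{-1/2}$.

Let $B$ attain $M(\mu)$. Given the entries on the chords, at most one choice of the entries on $B$ has the right margins. Since $\max_y\Pr(Y_c=y)\lesssim(\mu_c+1)^{-1/2}$, we get $Z\lesssim M(\mu)^{-1/2}$.

For the reverse inequality we use unbiased rounding [13]. By total unimodularity, the real tables with the given margins and with entries between $\lfloor\mu_c\rfloor$ and $\lceil\mu_c\rceil$ form a polytope with integer vertices. So $\mu$ is the mean of a random integer table $\xi$ in this polytope. For $\mu_c>0$, (1) gives $\mathbb E\,h(\xi_c,\mu_c)\le\operatorname{Var}(\xi_c)/\mu_c\le1$. Fix an outcome $\xi$ with $T(\xi)\le|E|$, and consider the tables
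$$x=\xi+\sum_{c\notin B}y_cz^c,\qquad y_c\in\mathbb Z,\quad |y_c|\le\frac{\sqrt{\mu_c}}{2|E|}.$$
By maximality of $B$, any cell with $x_c\ne\xi_c$ has $\mu_c\ge4$ and $|x_c-\mu_c|\le1+\sqrt{\mu_c}/2\le\sqrt{\mu_c}$. Hence $x\ge0$, $T(x)\le2|E|$, and $x_c+1\asymp\mu_c+1$ for every $c$. The number of these tables has order $\prod_{c\notin B}(\mu_c+1)^{1/2}$, so $Z\gtrsim M(\mu)^{-1/2}$. ∎

## Lattice points between two level curves

**Lemma 9.** *Let $1\le b\le a$ and $u\in\mathbb R$.*

1. *Let $g$ be continuous on a compact interval, with $g(y)-y^2/(4a)$ convex and $s=u-\min g\ge0$. The number of integers with $u-1\le g\le u$ is $O\big(1+\sqrt{a/(1+s)}\big)$.*
2. *Let $\psi$ be continuous on a compact convex subset of $\mathbb R\times[0,2b]$, with $\psi(y,z)-y^2/(4a)-z^2/(4b)$ convex. The number of integer points with $u-1\le\psi\le u$ is $O(\sqrt{ab})$.*

*Proof.* 1) Let $y_0$ minimize $g$. Then $g(y)-g(y_0)\ge(y-y_0)^2/(4a)$, so $g(y)\le u$ implies $|y-y_0|\le2\sqrt{as}$. This suffices for $s\le2$. Let $s>2$, and let $y_0<y_1<y_2$ with $g(y_1),g(y_2)\in[u-1,u]$. Convexity gives
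$$1\ge g(y_2)-g(y_1)\ge(y_2-y_1)\frac{s-1}{2\sqrt{as}}.$$
The same argument applies to the left of $y_0$.

2) Put $s(z)=u-\min_y\psi(y,z)$. Then $s(z)+z^2/(4b)$ is concave. Let $z_1$ and $z_2$ be the least and greatest integers with $s(z)\ge0$. Between them, $s(z)\ge(z-z_1)(z_2-z)/(4b)$. By 1), the number of points is at most a constant times
$$b+\sqrt a+\sqrt{ab}\sum_{z_1<z<z_2}\big((z-z_1)(z_2-z)\big)^{-1/2}.$$
The sum is bounded by an absolute constant, and $b\le\sqrt{ab}$. ∎

## Proof of Theorem 3: the upper bound

Fix the margins and $u\ge2$, and put $n=\lceil\log_2u\rceil$. The *shell* is the set of tables with $u-1\le T\le u$. The *weight* of a set of tables is the sum of $w$ over it. We prove that the weight $W(u)$ of the shell satisfies
$$W(u)\lesssim u^{\kappa/2}n^\nu. \tag{5}$$
This suffices, because $\Pr(T\ge t/2)\le\sum_{j\ge1}\mathrm e^{1-j-t/2}\,W(t/2+j)$.

The *level* of a cell is $a_c=\lfloor\log_2(x_c+1)\rfloor$. Put $A_c=2^{a_c}$ and $H_i=\{c:a_c\ge i\}$. A *class* is a non-empty set consisting of all tables in the shell with prescribed levels. By (1), any two tables in the shell satisfy
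$$\big|\sqrt{x_c}-\sqrt{x'_c}\big|\le2\sqrt u. \tag{6}$$
In particular, each cell takes only $O(1)$ different levels $a_c\ge n$ on the shell. Let $\lambda$ be the least integer with $2^\lambda\ge8|E|$.

**Step 1: the weight of a class.** Fix a class and a spanning forest $B$ of maximal total level. Then $|B\cap H_i|=r(H_i)$, so $H_i$ contains $d(H_i)$ chords and
$$\prod_{c\in B}A_c=\prod_{i\ge1}2^{r(H_i)}.$$
In the same way $M(\mu)\asymp\prod_{i\ge1}2^{r(K_i)}$, where $K_i=\{c:\mu_c+1\ge2^i\}$.

We claim that $K_{i+\lambda}\subseteq\bar H_i$ for all $i\ge1$. Take $x$ in the class and decompose $\mu-x$ into cycles with matching signs. If $c\notin\bar H_i$, every cycle that increases $c$ must decrease some cell outside $H_i$. Since $\mu\ge0$, this gives $\mu_c-x_c\le\sum_{c'\notin H_i}x_{c'}$. Hence $\mu_c+1<(|E|+1)2^i$, which proves the claim.

For $i>n$ we even have $K_{i+\lambda}\subseteq H_i$, because $\mu_c\le2x_c+2u$ by (1). Theorem 1 now gives
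$$w(x)\lesssim\prod_{c\notin B}A_c^{-1/2}\prod_{i=1}^n2^{(r(\bar H_i)-r(H_i))/2}. \tag{7}$$

Next we count the tables in the class. Choose two chords $c_1,c_2$ of highest level. By (6), the entry on any other chord $c$ takes
$$O\Big(\sqrt{A_c\min\{A_c,2^n\}}\Big) \tag{8}$$
values. Fix these entries, and regard $T$ as a function of the real variables $x_{c_1}\le2A_{c_1}$ and $x_{c_2}\le2A_{c_2}$, on the region where all entries are non-negative. Every term of $F$ is convex, and $y\ln y-y^2/(4A)$ is convex on $[0,2A]$. So Lemma 9 leaves $O(\sqrt{A_{c_1}A_{c_2}})$ tables. If $d=1$ there is only one chord, and we use part 1 of the lemma instead.

The set $H_i$ contains $\max\{d(H_i)-2,0\}$ of the other chords. Hence the number of tables in the class is at most a constant times
$$\prod_{c\notin B}A_c^{1/2}\prod_{i=1}^n2^{\max\{d(H_i)-2,0\}/2}.$$
Together with (7) this gives
$$\text{weight of the class}\ \lesssim\ \prod_{i=1}^n2^{\kappa(H_i)/2}. \tag{9}$$

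We also need a refinement. Let $J$ be one of $H_1,\dots,H_n$, with $d(J)\ge2$, and put
$$V=\prod_{c\notin B\cup J}A_c=\prod_{i\ge1}2^{d(H_i\cup J)-d(J)}.$$
The second expression shows that $V$ depends only on $J$ and the levels outside $J$.

**(R1)** Tables with the given margins and these levels outside $J$ have at most $V$ different restrictions to $E\setminus J$. Indeed, the cycles of the chords in $J$ lie in $J$, so the restriction is determined by the entries on the chords outside $J$.

**(R2)** For the part of the class with a prescribed restriction to $E\setminus J$, the bound (9) can be divided by $V$. Indeed, $c_1,c_2\in J$, and for each chord outside $J$ the factor $A_c$ from (8) is replaced by $1$.

**Step 2: the chain of a class.** Call a set *persistent* for a class if it is extremal and occurs at least $\lambda$ times among $H_1,\dots,H_n$. Let $\omega$ be the number of indices $i\le n$ for which $H_i$ is not persistent. At most $\lambda(|E|+1)$ of these indices belong to extremal sets. So the right side of (9) is
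$$O\big(u^{\kappa/2}2^{-\omega/2}\big). \tag{10}$$
There are $O(n^{|E|})$ classes in all. Those without a persistent set have $\omega=n$, so their total weight is $O(u^{\kappa/2})$.

Now fix $\omega$ and the chain $J_0\supsetneq\dots\supsetneq J_p$ of persistent sets. There are $O(1)$ possible chains. For $1\le s\le p$ let $i_s$ be the last index with $H_{i_s}=J_{s-1}$. Then
$$a_c\le i_s-\lambda\ \ \text{for } c\notin J_{s-1},\qquad i_s\le a_c\le i_s+\omega\ \ \text{for } c\in J_{s-1}\setminus J_s. \tag{11}$$
Also $a_c\le\omega$ outside $J_0$, and $a_c\ge n-\omega$ on $J_p$. Once $i_1,\dots,i_p$ are given, each level therefore has $O(\omega+1)$ possible values.

**Step 3: the number of values of $i_s$.** There are three cases.

*(a) The step $J_{s-1}\supsetneq J_s$ is free and $J_s$ contains a cycle.* There are at most $\nu$ such steps, and each $i_s$ has at most $n$ values.

*(b) The step is not free.* We show that the margins leave $O(\omega+1)$ values. Direct the cells of $J_{s-1}$ from row to column, and direct those of $J_s$ in the opposite direction as well. Some cell $c\in J_{s-1}\setminus J_s$ lies on no directed cycle, since otherwise a sum of cycles would make the step free.

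Let $U$ be the set of vertices from which the row of $c$ can be reached. It does not contain the column of $c$, and no arc enters it. Let $\Delta$ be the total of the row sums in $U$ minus the total of the column sums in $U$. This number depends only on the chain and the margins, and
$$\Delta=\sum_{\text{row}\in U,\ \text{column}\notin U}x_{c'}\ -\sum_{\text{row}\notin U,\ \text{column}\in U}x_{c'}.$$
The first sum contains $c$ and no cell of $J_s$. The second contains no cell of $J_{s-1}$. By (11) and the choice of $\lambda$,
$$2^{i_s-2}\le\Delta\le|E|\,2^{i_s+\omega+1}.$$
This leaves $O(\omega+1)$ values of $i_s$.

*(c) The step is free and $J_s$ is a forest.* Then $J_{s-1}$ supports a non-zero move and so contains a cycle. Hence there is at most one such step, and $d(J_{s-1})\ge3$ by Lemma 4. We show that $i_s$ has $O(\omega+1)$ values once the entries outside $J_{s-1}$ are prescribed.

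Suppose that two tables $x,x'$ in the shell have the given chain and the given $\omega$, agree outside $J_{s-1}$, and satisfy $i'_s\ge i_s+\omega+3$. By (11), $x'_c\ge4(x_c+1)$ on $J_{s-1}\setminus J_s$, so $h(x_c,x'_c)>1$ there by (1).

The move $v=x'-x$ is non-negative outside $J_s$, so it is non-positive on $J_s$ by Lemma 4. Its entries sum to zero, and the entries of $x'$ on $J_s$ exceed all other entries of $x'$. Therefore $\sum_{c\in J_{s-1}}v_c\ln x'_c\le0$, and
$$T(x)-T(x')=\sum_{c\in J_{s-1}}h(x_c,x'_c)-\sum_{c\in J_{s-1}}v_c\ln x'_c>1 .$$
This is impossible within the shell.

**Step 4: summation.** If case (c) does not occur, there are at most $n^\nu(\omega+2)^{O(1)}$ classes with the given chain and $\omega$, each with weight bounded by (10).

If case (c) occurs at step $s$, we sum in the following order. First choose $i_1,\dots,i_{s-1}$ and the levels outside $J=J_{s-1}$, which fixes $V$. Next choose the entries outside $J$, in at most $V$ ways by (R1). Finally choose $i_s,\dots,i_p$ and the remaining levels. The factor $V$ is cancelled by (R2).

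In both situations the total weight is at most a constant times
$$u^{\kappa/2}\,n^\nu\,(\omega+2)^{O(1)}\,2^{-\omega/2}.$$
Summing over $\omega$ and over the chains proves (5). ∎

## Proof of Theorem 3: the lower bound

Put $u=t/2$. By monotonicity in $t$ we may assume that $u$ is large. We write $\mathbf 1_J$ for the indicator table of $J$.

Suppose first that all extremal sets are forests, so that $\nu=0$. By Lemma 4 there is a full extremal forest $J$. The fitted table $\mu^0$ of $\mathbf 1_J$ is strictly positive and $J\ne E$, so $g=F(\mathbf 1_J)-F(\mu^0)>0$. Take $L=\lceil u/g\rceil$ and $x=L\mathbf 1_J$. The fitted table is $L\mu^0$, and $u\le T(x)\le u+g$. Theorem 1 gives $w(x)\asymp L^{(r(E)-|J|)/2}=L^{\kappa/2}$, so this single table proves the bound.

Otherwise, Lemma 4 and its proof provide a chain $J_0\supsetneq\dots\supsetneq J_p$ of full extremal sets with $\nu$ free steps and $d(J_p)\ge3$. For every $s$,
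$$\kappa=r(E)-|J_s|+2d(J_s)-2. \tag{12}$$
Choose a spanning forest $B$ of $J_0$ that contains a spanning forest of each $J_s$. Then $z^c$ is supported in $J_s$ whenever $c\in J_s\setminus B$. Fix a chord $c_0\in J_p$.

If step $s$ is free, let $v^s$ be an integer move supported in $J_{s-1}$ and positive on $J_{s-1}\setminus J_s$. Otherwise put $v^s=\mathbf 1_{J_{s-1}}$. For a large integer $L$, let $\sigma_s$ be a power of $4$ with
$$L^{(2s-1)/(2p+1)}\le\sigma_s\le L^{2s/(2p+1)}.$$
We let $\sigma_s$ vary at the free steps and fix it at the others. The number of choices has order $(\ln L)^\nu$.

Put $\sigma_{p+1}=L$ and $J_{p+1}=\emptyset$. For a small constant $\delta>0$ consider the tables
$$x=L\mathbf 1_{J_p}+\sum_{s=1}^p\sigma_sv^s+\sum_{c\in J_0\setminus B}y_cz^c,$$
where the $y_c$ are integers, $0\le y_{c_0}\le L/2$, and $0\le y_c\le\delta\sigma_s$ for the other chords $c\in J_{s-1}\setminus J_s$, $1\le s\le p+1$.

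All these tables have the same margins and vanish outside $J_0$. For small $\delta$ and large $L$, their entries lie in $[L/4,2L]$ on $J_p$, and in $[\frac12\sigma_sv^s_c,\frac32\sigma_sv^s_c]$ for $c\in J_{s-1}\setminus J_s$, $s\le p$. So they are non-negative. Moreover a table determines the $\sigma_s$ and then the $y_c$, so different parameters give different tables.

Let $\mu^0>0$ be the fitted table of $\mathbf 1_{J_p}$. Our margins are those of $L\mathbf 1_{J_p}+\eta$, where $\eta\ge0$ and $\eta=o(L)$. Thus $F(\mu/L)\le F(\mu^0+\eta/L)$. Every limit point of $\mu/L$ therefore minimizes $F$ for the margins of $\mathbf 1_{J_p}$, so $\mu/L\to\mu^0$. In particular $M(\mu)\asymp L^{r(E)}$, and Theorem 1 gives
$$w(x)\asymp L^{(r(E)-|J_p|)/2}\prod_{s=1}^p\sigma_s^{-(|J_{s-1}|-|J_s|)/2}. \tag{13}$$

Put $g(\theta)=F(\mathbf 1_{J_p}+\theta z^{c_0})-F(\mu^0)$. This function is strictly convex with $g'(0)=0$, so $0\le g(0)<g(\frac12)$. Let $g^*$ be the average of these two values, and take $L=\lceil u/g^*\rceil$.

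We have $T(x)/L=F(x/L)-F(\mu/L)$. By uniform continuity, for small $\delta$ and large $u$, we get $T<u$ at $y_{c_0}=0$ and $T>u$ at $y_{c_0}=\lfloor L/2\rfloor$, whatever the other parameters are. A unit change of $y_{c_0}$ changes $T$ by $O(1)$, because the entries of $z^{c_0}$ sum to zero and the affected counts lie in $[L/4,2L]$. So for each choice of the other parameters, some value of $y_{c_0}$ gives $u\le T\le u+O(1)$.

For given $\sigma_1,\dots,\sigma_p$, the number of choices of the other $y_c$ has order
$$L^{d(J_p)-1}\prod_{s=1}^p\sigma_s^{d(J_{s-1})-d(J_s)}.$$
By (12), the product of this number and (13) has order $L^{\kappa/2}$. Summing over the $\sigma_s$, we obtain
$$\Pr(T\ge u)\gtrsim u^{\kappa/2}(\ln u)^\nu\,\mathrm e^{-u}.$$
This completes the proof of Theorem 3. ∎
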